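# The Consistency of Parsimony for Inferring Gene Order Phylogenies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines whether maximum parsimony recovers a phylogeny from gene order data under the Nadeau-Taylor model.

We prove that parsimony under the inversion distance or the double-cut-and-join distance is statistically consistent on every tree, however long its branches. With $O(\log n)$ genes, every most parsimonious tree on $n$ taxa is within $\epsilon n$ tree rearrangements of the correct one.

We also prove that parsimony under the breakpoint distance is not consistent, even on four taxa with arbitrarily short branches.

The main step is an exact asymptotic formula for the parsimony score, which shows that the score measures the entropy of the data.

# Chapter 1. Introduction

A *gene order* is the arrangement of the genes along a chromosome. It changes through rare events, such as inversions and transpositions, and so it records the distant past. The *parsimony* method chooses a tree, and genomes for its internal nodes, that minimize the sum of the distances across the edges. BPAnalysis [SB98], GRAPPA [MTWW02] and MGR [BP02] all try to solve this problem, using the breakpoint distance or a rearrangement distance.

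Adkins [Adk10] gave a different algorithm, which recovers a tree on $n$ taxa from $O(\log n)$ genes when only inversions occur and the branches are very short. He pointed out that the parsimony programs had no such guarantee. It had not been shown that an exact solution of their optimization problem converges to the correct tree.

There are two reasons to doubt that it does. For nucleotides, parsimony converges to the wrong tree when some branches are much longer than others [Fel78]. For gene orders, a branch with more than $N/2$ inversions on $N$ genes has an explanation shorter than what happened [BD06]. On long branches, then, the optimal history is fictitious even on the correct tree.

We settle the question, and the answer depends on the distance. Inversion parsimony and double-cut-and-join parsimony are consistent at all branch lengths, and remain so when transpositions and inverted transpositions also occur. Breakpoint parsimony is not consistent. It can separate two long branches that belong together.

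In Chapter 2, we state the theorems, compute the score of the correct tree, and compare it with the scores of other trees. Appendix A contains the technical lemmas.

# Chapter 2. Gene Order Parsimony

## 2.1 Our Approach

A history is a description of the data. If it has length $\ell$, it can be written down in about $(N+\ell)\log N$ nats. The entropy of the data therefore bounds the score of every tree from below.

The key idea is that the correct tree attains this bound. We compute both the entropy and the score by interpolating to a percolation process on the tree, and we obtain the same formula. On a wrong tree, many adjacencies must arise twice. A second origin costs rearrangements but carries almost no information, so a wrong tree cannot attain the bound.

We do the computation in a more symmetric model, in which chromosomes may split and fuse. We then show that the Nadeau-Taylor model is close to this one, once we forget which extremities belong to the same gene.

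## 2.2 Definitions and Notation

Each of the $N$ genes has two *extremities*. We number them by $[M]$, where $M=2N$, and let $\Gamma$ be the matching that pairs the ends of each gene. A *genome* $G$ is a perfect matching of $[M]$, and its pairs are its *adjacencies*. It is *circular* if $G\cup\Gamma$ is a single cycle. Circular genomes are the same as signed circular permutations.

A *swap* is a permutation of $[M]$ that exchanges two points. A permutation is determined by one point from each cycle and the images of the other points. Hence

$$\#\{\text{products of at most } j \text{ swaps}\}\le 2^M M^j. \tag{2.1}$$

We also use $M^je^{-M}\le j!\le M^j$ for $j\le M$. Logarithms are natural, and $H$ denotes entropy.

We consider three distances.

- The *breakpoint distance* is $d_{\rm bp}(G,G')=|G\setminus G'|$.
- The *double-cut-and-join distance* $d_{\rm dcj}$ is the least number of swaps that carry $G$ to $G'$. It equals $N$ minus the number of cycles of $G\cup G'$ [YAF05].
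- For circular genomes, the *inversion distance* $d_{\rm inv}$ is the least number of inversions. An inversion acts as a swap, so $d_{\rm inv}\ge d_{\rm dcj}$.

To *insert* a pair $\{x,y\}$ into $G$ is to swap $y$ with the partner of $x$. This destroys only the adjacencies at $x$ and $y$. If the pair belongs to $G'\setminus G$, inserting it lowers $d_{\rm dcj}(G,G')$ by one.

**Definition 1.** A *history* on a tree $T'$ assigns a genome $Z_v$ to each node and agrees with the data at the leaves. Its *length* is the sum of the distances across the edges. The *score* $\mathrm{sc}(T')$ is the least length of a history. For $\mathrm{sc}_{\rm inv}$ and $\mathrm{sc}_{\rm bp}$ the ancestors must be circular, and for $\mathrm{sc}_{\rm dcj}$ they are arbitrary.

The *Nadeau-Taylor model* has three kinds of events, as in [Adk10, Section 4.3].

- An *inversion* cuts two uniformly chosen adjacencies and reverses one of the two arcs.
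- A *transposition* cuts three uniformly chosen adjacencies and exchanges two of the three arcs.
- An *inverted transposition* does the same and also reverses a uniformly chosen arc.

The model tree $T$ is an unrooted binary tree with $n$ leaves. Along an edge $e$, events occur as Poisson processes. The expected number of inversions is $\lambda_eN$. The expected number of other events is $\mu_eN$, divided in any way between the two kinds. We fix arbitrary constants $0<f\le g$ and assume

$$f\le\lambda_e,\qquad \lambda_e+\mu_e\le g .$$

The process is reversible, so we may root $T$ at a leaf and start from any circular genome. We write $L$ for the tuple of leaf genomes.

Except in Theorem 2, Lemma 9 and their proofs, $T$ is fixed and $N\to\infty$. An event holds *with high probability* if its probability tends to 1. All estimates are uniform in the rates.

## 2.3 Parsimony Theorems

We now state the results. They are proved in Sections 2.7 to 2.9.

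**Theorem 1.** *Let* sc *be $\mathrm{sc}_{\rm inv}$ or $\mathrm{sc}_{\rm dcj}$. There is $\delta>0$ such that, with high probability, every binary tree $T'\ne T$ on the same leaves satisfies*

$$\mathrm{sc}(T')\ge \mathrm{sc}(T)+\delta N .$$

An *agreement forest* of two trees is a partition of the leaves such that each class induces the same topology in both trees, and the classes span disjoint subtrees in each tree. The least number of classes, minus one, is the tree bisection and reconnection distance $d_{\rm TBR}$ [AS01].

**Theorem 2.** *For every $\epsilon>0$ there is $C=C(f,g,\epsilon)$ with the following property. If $n\geq 4$ and $N\ge C\log n$, then with probability at least $1-\epsilon$, every binary tree $T'$ that minimizes $\mathrm{sc}_{\rm inv}$ or $\mathrm{sc}_{\rm dcj}$ satisfies $d_{\rm TBR}(T,T')\le\epsilon n$.*

Both theorems rest on a formula for the score. Delete each edge $e$ independently with probability $1-e^{-s_e}$, and let $\kappa(s)$ be the expected number of components that contain a leaf. For $y\in[0,1]$, put

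$$h_e(y)=2\lambda_e(1-y)+3\mu_e(1-y^2),\qquad w_e(y)=\lambda_ey^2+2\mu_ey^3,$$

and define

$$\phi(T)=\min_{y\in[0,1]^{E(T)}}\Big\{\kappa\big((h_e(y_e))_e\big)-1+\sum_e w_e(y_e)\Big\}.$$

**Theorem 3.** *Both $\mathrm{sc}_{\rm inv}(T)/N$ and $\mathrm{sc}_{\rm dcj}(T)/N$ converge in probability to $\phi(T)$.*

The last theorem concerns breakpoints.

**Theorem 4.** *Fix $0<t\le1/8$, and let $\epsilon>0$ be small enough in terms of $t$. Let $T=ab|cd$ and allow only inversions. Give rate $t$ to the edges at $a$ and $b$, rate $\epsilon$ to the edges at $c$ and $d$, and rate $\epsilon^3$ to the middle edge. Then with high probability*

$$\mathrm{sc}_{\rm bp}(ac|bd)\le\mathrm{sc}_{\rm bp}(ab|cd)-\Omega(N).$$

*Remark.* These theorems concern the optimum, which is NP-hard to find in the worst case [Cap99]. Theorem 1 gives no explicit bound on the number of genes needed for exact recovery.

The functions $h_e$ and $w_e$ describe the tangent lines of the increasing concave function

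$$q_e(z)=\lambda_e(2z-z^2)+\mu_e(3z-z^3),\qquad z\in[0,1].$$

That is,

$$q_e(z)\le h_e(y)\,z+w_e(y),\quad\text{with equality when } z=y. \tag{2.2}$$

In particular, $w_e(y)=\max_z\{q_e(z)-h_e(y)z\}$ is a convex function of $h_e(y)$.

## 2.4 The Free Model

Let $G_0$ be the genome with pairs $\{2i-1,2i\}$, which we call *slots*. For each edge $e$, let $\tau_e$ be a product, in random order, of Poisson$(\lambda_eN)$ uniform swaps and Poisson$(\mu_eN)$ uniform 3-cycles. We call these factors events of *size* 2 and 3. Choose a uniform permutation $\sigma$ at the root, and for $e=(u,v)$ set

$$\sigma_v=\sigma_u\tau_e,\qquad G_v=\sigma_vG_0 .$$

The adjacency *in slot $i$* at $v$ is $\sigma_v\{2i-1,2i\}$. This is the *free model*.

Multiplying $\tau_e$ by $j$ swaps renames all genomes below $e$ by one product of $j$ swaps. We can rename a history in the same way, so this changes $\mathrm{sc}_{\rm dcj}(T)$ by at most $j$.

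We need one more kind of noise. Fix $\gamma>0$. A *scramble* selects each point of $[M]$ independently with probability $1-e^{-\gamma/2}$ and permutes the selected points uniformly. All of these factors have laws invariant under conjugation, so their order does not affect the law of their product. In the next two lemmas, rates may be zero and each $\tau_e$ may include a bounded number of scrambles.

**Lemma 1.** *Suppose a function of $(\sigma,(\tau_e))$ changes by $O(1)$ when one argument is multiplied by a swap. For each $\epsilon>0$, it is within $\epsilon N$ of its mean with probability $1-e^{-\Omega(N)}$.*

The proof is in Section A.1.

**Lemma 2.** *In the free model, for each $\epsilon>0$, any set of at most $e^{H(L)}N^{-\epsilon N}$ values of $L$ has probability $e^{-\Omega(N)}$. Moreover, $\mathbf E\,|\log \Pr(L)+H(L)|=o(N\log N)$.*

*Proof.* Let $\mathcal A$ be such a set. Let $J$ be the least total number of swaps by which $\sigma$ and the $\tau_e$ must be multiplied to put $L$ in $\mathcal A$. By (2.1),

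$$H(L)\le\log|\mathcal A|+\mathbf E[J]\log M+O(N).$$

So $\mathbf E[J]\ge\epsilon N/2$ for large $N$, and Lemma 1 bounds $\Pr[J=0]$.

Apply this to the values whose probability exceeds $e^{-H(L)}N^{\epsilon N}$. The nonnegative variable $-\log\Pr(L)$ then falls below its mean by only $o(N\log N)$ in expectation. Its expected excess over the mean is the same. □

The *record* $\mathcal R$ of an evolution lists the successive genomes and the sizes of the events on every edge. Let $P$ be the law of $(\Gamma,\mathcal R)$ in the Nadeau-Taylor model after a uniformly random renaming of the extremities. Let $Q$ be the law of an independent uniform matching $\Gamma$ together with the record of the free model.

**Lemma 3.**

1. *If $\mathcal R$ has $K$ events, then $P(\Gamma,\mathcal R)\le e^{O(N+K)}Q(\Gamma,\mathcal R)$.*
2. *The laws of $\mathcal R$ alone satisfy $D(P_{\mathcal R}\|Q_{\mathcal R})=o(N)$, where $D$ is relative entropy.*

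Any event $A$ that depends only on $\mathcal R$ satisfies $P(A)\log(1/Q(A))\le D(P_{\mathcal R}\|Q_{\mathcal R})+\log2$. Thus

$$Q(A)=e^{-\Omega(N)}\quad\text{implies}\quad P(A)=o(1). \tag{2.3}$$

**Lemma 4.** *In the Nadeau-Taylor model, the following hold with high probability for every tree $T'$. We have $\mathrm{sc}_{\rm inv}(T')=\mathrm{sc}_{\rm dcj}(T')+o(N)$, and allowing arbitrary ancestors changes $\mathrm{sc}_{\rm bp}(T')$ by $o(N)$.*

These lemmas are proved in Sections A.2 and A.3.

## 2.5 Constructing a Short History

**Lemma 5.** *In the free model, $\mathbf E[\mathrm{sc}_{\rm dcj}(T)]\le(\phi(T)+o(1))N$.*

*Proof.* For a set $\omega$ of edges, let $r(\omega)+1$ be the number of components of $T-\omega$ that contain a leaf. Deleting one more edge raises $r$ by one if both of its ends can still reach a leaf, and by zero otherwise. Hence $r$ is increasing and submodular.

Choose any set $\mathcal C$ of events. Say that slot $i$ is *cut* on $e$ if an event of $\mathcal C$ on $e$ moves one of its points. Let $\omega_i$ be the set of edges on which it is cut. We claim that

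$$\mathrm{sc}_{\rm dcj}(T)\le V:=\min_{\mathcal C}\Big\{\sum_{i}r(\omega_i)+\sum_{\text{events}\notin\mathcal C}(\text{size}-1)\Big\}. \tag{2.4}$$

Removing the events outside $\mathcal C$ changes the score by at most the second sum. In the evolution that remains, let $R_v\subseteq G_v$ hold the adjacencies in those slots $i$ for which the component of $v$ in $T-\omega_i$ contains a leaf.

Start with the genome at the root. Along each edge $(u,v)$, obtain $Z_v$ from $Z_u$ by inserting the members of $R_v$ whose slots are cut on that edge. The other members of $R_v$ lie in $R_u\subseteq Z_u$. No insertion destroys a member of $R_v$, because $R_v$ is a matching. Thus $R_v\subseteq Z_v$, and $Z_v=G_v$ at every leaf. Slot $i$ causes at most $r(\omega_i)$ insertions, which proves (2.4).

We now bound $\mathbf E[V]$. Fix $y$ and let $t\in[0,1]$. Multiply all rates by $t$. Give each slot a Poisson$((1-t)h_e(y_e))$ number of *forced cuts* on $e$, which put $e$ in $\omega_i$ whatever $\mathcal C$ is. Define $V_t$ by the minimum in (2.4). Then $V_1=V$, and $\mathbf E[V_0]=N\big(\kappa((h_e(y_e))_e)-1\big)$.

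The minimized function is submodular in $\mathcal C$, so it has a largest minimizer. Call slot $i$ *live* for $e$ if, under this minimizer, adding $e$ to $\omega_i$ raises $r$. Let $z_e$ be the fraction of live slots.

A live slot has the same property under every minimizer, and all values are integers. So a new forced cut raises $V_t$ by one on a live slot and by zero elsewhere. A new event of size $k$ can be left out of the minimizer or added to it. It therefore raises $V_t$ by at most the smaller of $k-1$ and the number of its live slots. The mean of this bound is $kz_e-z_e^k+O(1/N)$. By (2.2),

$$\frac1N\frac{d}{dt}\mathbf E[V_t]\le\sum_e\mathbf E\big[q_e(z_e)-h_e(y_e)z_e\big]+o(1)\le\sum_ew_e(y_e)+o(1).$$

Integrate over $t$ and minimize over $y$. □

## 2.6 Estimating the Entropy of the Leaves

We now prove the matching lower bound on entropy, by trading events for scrambles a little at a time. Consider the free model in which edge $e$ has its rates multiplied by $t_e\in[0,1]$ and receives $s_e/\gamma$ scrambles. Write

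$$F(t,s)=\frac{H(L)}{N\log N}.$$

**Lemma 6.** $F(0,s)\ge\kappa(s)-o(1)$.

*Proof.* Condition on the selected sets. Say that a slot is cut on $e$ if a scramble on $e$ selects one of its points. These cuts are independent and have probability $1-e^{-s_e}$.

Let $X_1,\dots,X_m$ be the sets selected on $e$, and let $X$ be their union. Put $X_i'=X_i\setminus\bigcup_{j<i}X_j$. A permutation of $X_i'$ commutes with the earlier scrambles and is absorbed by the $i$th. Hence every value of $\tau_e$ has probability at most

$$1\Big/\prod_i|X'_i|!\le e^{O(N)}/|X|! .$$

If $j$ slots lie inside $X$, then $2^jj!$ permutations of $X$ fix $G_0$. It follows that $H(\tau_eG_0)\ge(|X|-j)\log N-O(N)$. Note that $|X|-j$ is the number of slots cut on $e$.

The cuts of each slot divide $T$ into components. Summing over the root and the edges, the joint entropy of all genomes is at least $\log N$ times the total number of components, less $O(N)$.

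A slot holds the same adjacency throughout a component. Given $L$, we can therefore recover every genome from one partial matching for each subtree of $T$, namely the adjacencies whose component is that subtree. If the subtree contains a leaf, this matching is a subset of a known genome and costs $O(N)$ nats. Otherwise it costs $\log N$ per pair, plus $O(N)$. Subtracting leaves $\log N$ for each component that contains a leaf. □

Let $\mathbf 1_e$ be the unit vector of edge $e$, and take $\delta$ much smaller than $\gamma$.

**Lemma 7.** *Let $\Delta=F(t,s+\gamma\mathbf 1_e)-F(t,s)$ and $\alpha=\min(1,\Delta/\gamma)$. Then $\Delta\ge0$, and*

$$F(t+\delta\mathbf 1_e,s)\ge F(t,s)+\delta\,q_e(\alpha)-O(\delta^2/\gamma)-o(1).$$

*Proof.* We proceed in four steps.

*Step 1: Reduction to one permutation.* Let $(L_1,L_2)$ be the data on the two sides of $e$ when $e$ has no noise. By conjugation invariance, we may take $L=(L_1,\tau L_2)$, where $\tau$ is an independent copy of $\tau_e$. Let $\zeta$ be an independent uniform permutation, and put

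$$W=(L_1,\zeta^{-1}L_2),\qquad\pi=\tau\zeta .$$

The pairs $(W,\pi)$ and $(L,\pi)$ determine each other, and $\pi$ is uniform and independent of $L$. Hence

$$\Pr(\pi\mid W)=\frac{\Pr(L)}{M!\,\Pr(W)}. \tag{2.5}$$

The law of $W$ does not depend on the noise on $e$, so $H(L)$ and $H(\pi\mid W)$ change by the same amount when that noise changes. In law, extra noise multiplies $\pi$ on the right by an independent permutation. In particular $\Delta\ge0$.

Consider the extra events obtained by raising $t_e$ by $\delta$. Let $\xi$ be the product of those that share no point with any other, and let $S$ be its support. The expected number of remaining events is $O(\delta^2N)$. By (2.1), we may ignore them at a cost of $O(\delta^2)+o(1)$ in $F$. We have

$$H(\pi\xi\mid W)-H(\pi\mid W)=H(\xi)-H(\xi\mid\pi\xi,W). \tag{2.6}$$

Given its cycle type, $\xi$ is uniform. So each $k$-cycle contributes $(k-1)\log M$ to $H(\xi)$, with a total error of $O(N)$.

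*Step 2: The values of $\pi$ on $S$ are partly predictable.* For $i\in S$, define

$$\beta(i)=\min\big\{1,\,-\log_M\Pr\big(\pi(i)\,\big|\,W,S,\pi|_{S^c}\big)\big\},$$

and let $\bar\beta$ be its average over $S$. We claim that, with high probability,

$$\bar\beta\le1-\alpha+O(\delta/\gamma)+o(1). \tag{2.7}$$

Let $\pi'$ be $\pi$ multiplied by an extra scramble with selected set $X$. Then

$$-\log\Pr(\pi\mid W,X,\pi|_{X^c})=\log|X|!+\log\Pr(\pi'\mid W,X)-\log\Pr(\pi\mid W).$$

The set $X$ has at most $2^M$ values, so dropping it from the middle term changes that term by $O(N)$ in $L^1$. By (2.5) and Lemma 2, the right side equals $|X|\log M-\Delta N\log N+o(N\log N)$ with high probability. Since $|X|\le\gamma N+o(N)$,

$$-\log_M\Pr(\pi\mid W,X,\pi|_{X^c})\le(1-\alpha+o(1))\,|X|. \tag{2.8}$$

Couple $X$ and $S$ as final segments of one uniform ordering $i_1,\dots,i_M$ of $[M]$, independent of $(W,\pi)$. With high probability $|S|/|X|=O(\delta/\gamma)$. Define $\beta_j(i)$ like $\beta(i)$, but conditioning on the values of $\pi$ at $i_1,\dots,i_j$. Let $B_j$ be its average over the other $M-j$ points. We let $j$ range over $M-|X|\le j<M-|S|$ and use three facts.

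- The differences $\beta_j(i_{j+1})-B_j$ are bounded martingale differences. By the chain rule and (2.8), the average of $B_j$ over $j$ is therefore at most $1-\alpha+O(\delta/\gamma)+o(1)$ with high probability.
- The set $S$ is a uniform sample from the remaining points, so the average of $\beta_j$ over $S$ is $B_j+o(1)$ in $L^1$.
- At the true value of $\pi(i)$, the ratio of the less informed conditional probability to the more informed one has mean at most 1. Hence $\mathbf E\,(\beta(i)-\beta_j(i))_+\le1/\log M$.

Averaging over $j$ proves (2.7).

*Step 3: Decoding $\xi$.* We show that

$$H(\xi\mid\pi\xi,W)\le\mathbf E\sum_{\text{cycles }C\text{ of }\xi|_S}\Big(\sum_{i\in C}\beta(i)-1\Big)_+\log M+o(N\log N). \tag{2.9}$$

Round each $\beta(i)$ up to a fixed finite grid, whose mesh we send to zero at the end. Let $A_i$ be the set of values whose conditional probability is at least $M^{-\beta(i)}$, or all of $[M]$ if $\beta(i)=1$. Then $\pi(i)\in A_i$ and $|A_i|\le M^{\beta(i)}$.

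Give each cycle a uniform starting point, and call the sequence of exponents around it its *type*. Reveal $S$, and for each point of $S$ its type and its position in the cycle. This costs $O(N)$ nats. Since $\pi\xi$ agrees with $\pi$ outside $S$, it also makes the sets $A_i$ known.

Consider a type $(\beta_1,\dots,\beta_k)$ with $m$ cycles. Its points form known sets $S_1,\dots,S_k$ of size $m$. Given $W$, $\pi$ and the revealed information, the maps $\xi:S_j\to S_{j+1}$ for $j<k$ are independent uniform bijections.

A *candidate* for this part of $\xi$ is a permutation $\xi'$ that maps these sets cyclically, has $\xi'^k=1$, and satisfies $\pi\xi\xi'^{-1}(i)\in A_i$ for all $i$. The true value is a candidate. Write $\rho=\xi\xi'^{-1}$. It restricts to a permutation $\rho_j$ of each $S_j$, with $\pi\rho_j(i)\in A_i$. As in (2.1), at most $2^mM^{\beta_jd_j}$ such $\rho_j$ have $m-d_j$ cycles.

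Fix $\rho$, and use $\xi$ to identify the $k$ sets with one another. The condition $(\rho^{-1}\xi)^k=1$ says that the product of the $\rho_j^{-1}$ is the identity. Conjugating $\xi$ by a uniform permutation of $S_j$ preserves its law. It makes the $j$th factor uniform in its conjugacy class and leaves the other factors unchanged. The centralizer of $\rho_j$ has at most $e^m(m-d_j)!$ elements, so the class has at least $M^{d_j}e^{-O(N)}$.

The condition therefore has probability at most $e^{O(N)}M^{-\max_jd_j}$. The expected number of candidates is at most

$$e^{O(N)}\max_{0\le d_j\le m}M^{\sum_j\beta_jd_j-\max_jd_j}\le e^{O(N)}M^{m(\sum_j\beta_j-1)_+}.$$

Take logarithms, apply Jensen's inequality, and sum over the finitely many types. This gives (2.9).

*Step 4: Summing up.* For numbers in $[0,1]$,

$$\Big(\sum\beta_j-1\Big)_+\le\sum\beta_j-1+\prod(1-\beta_j).$$

Given $W$, $\pi$, $S$ and the cycle type, each cycle of $\xi$ is a uniform sample from $S$. By (2.6) and (2.9), a $k$-cycle gains on average at least $k(1-\bar\beta)-(1-\bar\beta)^k-o(1)$, in units of $\log M$.

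With high probability there are $(\delta\lambda_e+O(\delta^2))N$ cycles of size 2 and $(\delta\mu_e+O(\delta^2))N$ of size 3. Since $q_e$ is increasing and Lipschitz, (2.7) completes the proof. □

**Lemma 8.** *In the free model without scrambles, $H(L)\ge(1+\phi(T)-o(1))N\log N$.*

*Proof.* Take $1/\delta$ to be an integer. In Lemma 7, put $p=\delta h_e(\alpha)/\gamma$, which is at most 1. Since $h_e(1)=0$, we have $h_e(\alpha)\alpha=h_e(\alpha)\Delta/\gamma$. By the equality case of (2.2),

$$F(t+\delta\mathbf 1_e,s)\ge(1-p)F(t,s)+pF(t,s+\gamma\mathbf 1_e)+\delta w_e(\alpha)-O(\delta^2/\gamma)-o(1).$$

Read this as one step of a random process, which lowers $t_e$ by $\delta$ and raises $s_e$ by $\gamma$ with probability $p$. Start with $t=1$ and $s=0$, and take $1/\delta$ steps on each edge.

Let $\bar h_e$ and $\bar w_e$ be the averages of $h_e(\alpha)$ and $w_e(\alpha)$ over the steps on $e$. At the end, $s_e-\bar h_e$ is a sum of martingale differences with variance $O(\gamma)$. Lemma 6 and the Lipschitz continuity of $\kappa$ give

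$$F(1,0)\ge\mathbf E\Big[\kappa(\bar h)+\sum_e\bar w_e\Big]-O(\sqrt\gamma+\delta/\gamma)-o(1).$$

Choose $y_e$ with $h_e(y_e)=\bar h_e$. By the convexity noted after (2.2), $\bar w_e\ge w_e(y_e)$. So the bracket is at least $1+\phi(T)$. Let $N\to\infty$, then $\delta\to0$, then $\gamma\to0$. □

## 2.7 Consistency

A *patch* of an adjacency in a history is a maximal connected set of nodes whose genomes contain it. Every patch of an adjacency after its first is a *repeat*.

We describe a history by listing its genomes outward from the root. Suppose that, on reaching an edge $(u,v)$, we already know a set $R_v\subseteq Z_v\setminus Z_u$. Inserting its members takes at least $|R_v|/2$ swaps, and each of these lowers the distance to $Z_v$. By (2.1), once the distance is given, the number of choices for $Z_v$ is at most

$$2^M M^{\,d_{\rm dcj}(Z_u,Z_v)-|R_v|/2}. \tag{2.10}$$

*Proof of Theorem 3.* Let $R_v$ consist of the members of $Z_v\setminus Z_u$ that occur at earlier nodes. There are $e^{O(N)}$ choices for this set, and $\sum_v|R_v|$ is the number of repeats. By (2.10), at most $e^{O(N)}M^{N+x}$ values of $L$ have a history, on any tree, whose $d_{\rm dcj}$-length minus half its repeats is at most $x$.

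Apply Lemmas 2 and 8, and then (2.3). For each $\epsilon>0$, with high probability in the Nadeau-Taylor model, every history on every tree satisfies

$$\text{length}\ge(\phi(T)-\epsilon)N+\tfrac12\,\text{repeats}. \tag{2.11}$$

This gives the lower bound on $\mathrm{sc}_{\rm dcj}(T)$. Lemmas 5 and 1, with (2.3), give the upper bound. Lemma 4 extends both to $\mathrm{sc}_{\rm inv}$. ∎

It remains to show that a wrong tree has many repeats. Call two leaves *close* if they are at most $K$ edges apart in $T$. The next lemma is proved in Section A.4.

**Lemma 9.** *There is $\theta=\theta(f,g,K)>0$ such that, for each $\eta>0$, the following holds with probability $1-n^4e^{-\Omega(N)}$, with constants independent of $T$. There are sets $P_{ab}\subseteq G_a\cap G_b$, one for each close pair, such that:*

1. *$|P_{ab}\cap G_{a'}|\le\eta N$ for every other leaf $a'$;*
2. *if two close pairs $ab$ and $cd$ have disjoint paths in $T$, then at least $\theta N$ extremities are covered by both $P_{ab}$ and $P_{cd}$.*

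Take $\eta\le\theta/4$. Given a history on $T'$, call a close pair $ab$ *broken* if, for at least $\theta N/8$ members of $P_{ab}$, the leaves $a$ and $b$ lie in different patches.

**Claim.** *If two close pairs have disjoint paths in $T$ but not in $T'$, then one of them is broken.*

*Proof.* At least $\theta N/2$ extremities have different partners in $P_{ab}$ and $P_{cd}$. At each of them, the genome at a common node of the two paths lacks one of the two adjacencies. It therefore lacks at least $\theta N/4$ members of $P_{ab}\cup P_{cd}$. □

*Proof of Theorem 1.* Let $K$ be the diameter of $T$. If $T'\ne T$, some quartet of $T$ is resolved differently in $T'$. By the claim, every history on $T'$ has at least $\theta N/8$ repeats. By (2.11),

$$\mathrm{sc}_{\rm inv}(T')\ge\mathrm{sc}_{\rm dcj}(T')\ge(\phi(T)+\theta/16-o(1))N.$$

Now apply Theorem 3. ∎

## 2.8 Large Trees

*Proof of Theorem 2.* Theorem 1 covers any bounded range of $n$, so assume that $n$ is large. By deleting edges, divide the leaves into at most $\epsilon n/2$ classes, each spanning at most $K=O(1/\epsilon)$ nodes. For large $C$, we may assume the conclusion of Lemma 9, with $\eta$ chosen below.

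We first count the data that have a short history on a tree $T'$ with $d_{\rm TBR}(T,T')>\epsilon n$. Take such a history, and split into singletons every class that contains a broken pair. By the claim, the result is an agreement forest. So at least $\epsilon n/(2K)$ classes contain a broken pair. Choose one pair from each.

A *link* is a chosen pair $ab$, together with a member of $P_{ab}$ for which $a$ and $b$ lie in different patches. It has one *end* in each of those patches. There are at least $\theta_1nN$ links, where $\theta_1=\epsilon\theta/(16K)$.

In each patch with more than one end, order the ends along a closed tour of the patch. The patches have total size at most $2nN$. So at most $4nN/R$ ends are more than $R$ edges from the next end. Consecutive ends belong to different chosen pairs. By part 1 of Lemma 9, at most $n2^R\eta N$ ends are therefore within $R$ edges of the next.

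Choose $R$, and then $\eta$, so that these counts total at most $\theta_1nN/2$. Then at least $\theta_1nN/2$ links share neither of their patches with another link.

We use these links to shorten the description. The tree $T'$ and the chosen pairs cost $O(n\log n)=O(nN)$ nats. When we reach the earlier patch of a link, we mark its adjacency. We record the path from the top of that patch to its end, and the distance from the other end up to the top of the later patch. This costs $O(1)$ per node of the two patches, and $O(nN)$ in all. The adjacency is then known when the later patch begins. By (2.10), the number of such data with a history of length at most $x$ is at most

$$e^{O(nN)}M^{\,N+x-\theta_1nN/4}. \tag{2.12}$$

We now bound the probability of these data. Split $T$ at internal nodes into $m=O(n/K')$ *blocks* of at most $K'$ edges, treating each splitting node as a leaf of its three blocks. Call a block $B$ *good* if

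- its inversion score is at most $(\phi(B)+1)N$, and
- its leaf genomes have conditional probability at most $N^{-(\phi(B)-2)N}$, given the genome at its root.

The first condition holds with high probability by Theorem 3. For a fixed root genome, the values that violate the second condition number at most $N^{\phi(B)N+o(N)}$, even after all $M!$ renamings. By Lemmas 2 and 8 and (2.3), they have probability $o(1)$. So for large $C$, Markov's inequality shows that at most $m/K'$ blocks are bad, except with probability $\epsilon/3$.

Put $\Phi=\sum_B\phi(B)$, which is $O(n)$. When at most $m/K'$ blocks are bad, both scores of $T$ are at most $x=(\Phi+O(m))N$. Also, the realized genomes at the leaves and splitting nodes have probability at most $N^{-(\Phi-O(m))N}$. The genomes at the splitting nodes take at most $M^{mN}$ values. By (2.12), the remaining probability that a distant tree is optimal is at most

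$$e^{O(nN)}N^{(O(m)-\theta_1n/4)N}.$$

This is below $\epsilon/3$ once $K'$, and then $C$, are large. ∎

## 2.9 Breakpoint Parsimony

*Proof of Theorem 4.* We work in the free model and allow arbitrary ancestors. We show that the expected difference between the two scores is $\Omega(N)$. Lemma 1, (2.3) and Lemma 4 then give the theorem.

Removing the events on the middle edge changes each score by $O(\epsilon^3N)$ in expectation. So we may assume that the four leaves evolve independently from $G_0$.

Form a graph on the slots, with one edge for each event, colored by its leaf. This random graph has mean degree $4t+4\epsilon<1$. Its components have bounded expected size, and on average $O(1)$ slots lie in components that are not trees.

In a tree component, each event merges two alternating cycles. If a slot meets color $v$, its extremities therefore have partners in $G_v$ that lie in other slots, reached along edges of color $v$. Different colors give different partners.

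For an extremity $x$, let $\nu(x)$ be its number of distinct partners at the leaves. In a history, let $\nu(x)-1+\mathrm{ex}(x)$ be the number of edges across which its partner changes. The *excess* $\mathrm{ex}(x)$ is nonnegative. It is positive if some ancestral partner occurs at no leaf, or if some partner occupies a disconnected set of nodes. The breakpoint length is

$$B+\tfrac12\sum_x\mathrm{ex}(x),\qquad\text{where } B=\tfrac12\sum_x(\nu(x)-1).$$

Call a slot $X$ *lost* if it meets all four colors. Call a lost slot *plain* if its component is a tree with just one edge $XY$ of color $c$ and just one edge $XZ$ of color $d$. Such a component has no other lost slot. We single out two disjoint kinds of plain slots.

- A plain slot is *easy* if $Y$ or $Z$ meets both colors $a$ and $b$.
- A plain slot is *split* if $Y$ meets $a$ but not $b$, and $Z$ meets $b$ but not $a$.

*The wrong tree.* On $ac|bd$, first put $G_0$ at both internal nodes. In tree components, the two extremities of each lost slot have excess 1, and all others have excess 0.

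In the component of an easy slot, say with $Y$ meeting $a$ and $b$, use $G_c$ at both internal nodes instead. Only the extremities of $X$ and $Y$ are affected. Each has four distinct leaf partners and now changes three times, so all excess disappears.

In the component of a split slot, use $G_c$ at the node joining $a$ and $c$, and $G_d$ at the other internal node. The extremities of $X$ have four partners and three changes. Those of $Y$ and $Z$ have three partners and two changes. Again all excess disappears. Up to a term of expectation $O(1)$,

$$\mathrm{sc}_{\rm bp}(ac|bd)\le B+\#\text{lost}-\#\text{easy}-\#\text{split}.$$

*The correct tree.* Take any history on $ab|cd$, and let $v$ be the node joining $c$ and $d$. Consider the component of a plain slot $X$ that is not easy. Every adjacency of $G_0$ in this component, other than $X$, occurs at two leaves whose path passes through $v$.

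If the genome at $v$ lacks one of these adjacencies, both of its extremities have positive excess. If it contains them all, then neither extremity of $X$ has a leaf partner at $v$, and both have positive excess. Hence

$$\mathrm{sc}_{\rm bp}(ab|cd)\ge B+\#\text{plain}-\#\text{easy}.$$

A slot is split with probability $\Omega(\epsilon^2)$, where the constant depends on $t$. A lost slot in a tree component that is not plain needs a third edge of color $c$ or $d$ in its component. This has probability $O(\epsilon^3)$. The expected difference of the scores is thus $(\Omega(\epsilon^2)-O(\epsilon^3))N$. ∎

## 2.10 Related Work

Breakpoint parsimony is due to Sankoff and Blanchette [SB98]. Moret et al. [MSTL02] found in experiments that inversion medians give better trees than breakpoint medians. Theorems 1 and 4 separate the two criteria rigorously.

Felsenstein [Fel78] showed that parsimony can be inconsistent for independent characters. Steel and Penny [SP00] showed that consistency can be restored when the characters have enough states. Mossel and Steel [MS04] studied the random cluster model of characters, which underlies our function $\kappa$. These results do not cover rearrangement distances, which are not sums over characters.

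The closest work to Theorem 3 is that of Berestycki and Durrett [BD06], which treats a single edge. With one edge and inversions only, our formula becomes $\min_y\{1-e^{-2\lambda(1-y)}+\lambda y^2\}$, which is their distance function. Meghdari Miardan, Jamshidpey and Sankoff [MJS21] proved the analogue for double-cut-and-join. Jamshidpey and Sankoff [JS13] showed that the median score on a star tracks the true number of events for rates below $1/4$.

Several of our tools are adapted from other settings. Lemma 2 is a blowing-up argument [AGK76]. The minimum in (2.4) resembles the matroid union formula, and similar variational formulas govern the orientation of random hypergraphs [Lel12]. Lemma 8 follows the idea of adaptive interpolation [BM19]. Section A.2 uses the pinning argument of Montanari [Mon08].

# Appendix A. Technical Lemmas

## A.1 Concentration

*Proof of Lemma 1.* A uniform permutation of $[m]$ is the product of the swaps $(i\ U_i)$, with $U_i$ independent and uniform in $[i]$. A scramble is such a permutation with $m$ binomial, conjugated by an independent uniform permutation of $[M]$.

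Condition on the number of events on each edge. The function then depends on independent variables, each of which changes it by $O(1)$. Its conditional mean changes by $O(1)$ when one count changes by one.

For each $\epsilon'>0$, the counts are within $\epsilon'N$ of their means with probability $1-e^{-\Omega(N)}$. In that case there are $O(N)$ variables, and the bounded differences inequality [McD89] gives the result. □

## A.2 Forgetting the genes

*Proof of Lemma 3.* After renaming, $\Gamma$ is uniform. The root is uniform among the $2^{N-1}(N-1)!$ genomes that are circular for it, and these form an $e^{-O(N)}$ fraction of all genomes.

When $k$ adjacencies are cut, a *rejoining* is a matching of their extremities that restores none of them. There are 2 rejoinings for $k=2$ and 8 for $k=3$. Every Nadeau-Taylor event cuts uniform adjacencies and uses a rejoining. With probability $1-O(1/N)$, a free event cuts uniform adjacencies and uses a uniform rejoining. The ratio of the transition probabilities is therefore bounded, which proves part 1.

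For part 2, condition on the number of events on each edge. By part 1 and Poisson tails, we may assume that the total is $O(N)$. Part 1 then gives $I(\Gamma;\mathcal R)=O(N)$.

Apply the chain rule to the events, working outward from the root. Up to $O(1/N)$, each term is the relative entropy of the rejoining from uniform, given the earlier record and the cut adjacencies. This is at most $\log8$. So it suffices to consider an event preceded by at least $r$ others on its edge. We show that its conditional rejoining tends to uniform in expected total variation as $N\to\infty$ and then $r\to\infty$. By convexity, we are free to reveal more information.

Draw the genome on a circle of $M$ *places*. An event permutes the places, independently of the past. We let an inversion reflect the shorter of its two arcs. The *sign* of a place says whether it is the clockwise or the counterclockwise end of its adjacency.

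Exchanging the two ends of the cut adjacencies acts transitively on the rejoinings. It is therefore enough to show that their signs are nearly uniform given their cyclic order.

*Step 1: The places are nearly independent and spread out.* Go back $r$ events. A *pin* is a uniform place together with the extremity there at that moment. Equivalently, it is a uniform extremity together with its place.

Let $u_\ell$ be the entropy of the place of a uniform extremity, given that extremity, the record so far, and $\ell$ independent pins. The sequence $u_\ell$ is nonincreasing and lies in $[0,\log M]$. So some $\ell\le\sqrt N$ has $u_\ell-u_{\ell+3r+3}=o(1)$.

Let $\mathcal F$ consist of the record so far and these $\ell$ pins. Let $\psi_x$ be the law of the place of $x$ given $\mathcal F$. The places of one end of each adjacency determine $\Gamma$. Hence $Nu_\ell\ge H(\Gamma\mid\mathcal F)\ge N\log N-O(N)$, and for uniform $x$,

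$$\mathbf E\,D(\psi_x\|\text{uniform})=O(1). \tag{A.1}$$

Let $\rho$ be the next $r$ events, viewed as permutations of places. The record of these events is determined by $\rho$ and the contents of the at most $3r$ adjacencies that they cut. Outside an event of probability $O(r^2/N)$, those contents amount to further independent pins. Likewise, the event under study cuts the adjacencies at independent uniform extremities $x_1,\dots,x_k$.

Condition on $\mathcal F$, $\rho$, the further pins, and the $x_j$. By the chain rule, the law of the old places of the $x_j$ has expected relative entropy at most $3(u_\ell-u_{\ell+3r+3})=o(1)$ from the product of the $\psi_{x_j}$. By Pinsker's inequality we may replace it with this product, which is independent of $\rho$.

We also discard the places where $\psi_{x_j}>A/M$. By (A.1), their expected mass is $O(1/\log A)$.

*Step 2: Inversions randomize the signs.* Let $\chi$ be a function of the signs and cyclic order of $k$ places. Suppose that $|\chi|\le1$ and that $\chi$ is odd in one of the signs, say the first. By Fourier expansion in the signs, it suffices to show that the mean of each such $\chi$ after $\rho$, conditional on $\rho$, has small second moment.

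This second moment is the mean of a product of two copies of $\chi$. They are evaluated on $2k$ independently placed marks, all moved by the same $\rho$. Events are bijections of the places, so the joint density of the marks stays below $A^{2k}$.

Call the marks *separated* if they are pairwise at least $\eta N$ adjacencies apart. They are separated at half or more of the even times, except with probability $O(A^{2k}\eta)$.

From a separated state, an inversion around the first mark can take it to any prescribed adjacency within distance $\eta N/4$, reversing its sign and fixing the other marks. There are $\Omega(\eta N)$ such inversions, since only the center of the reflection is prescribed. Two moves of this kind restore the sign. One move, followed by an inversion that contains no mark, leaves it reversed.

So the two-step transition law has a component, of weight $c(\eta)>0$, in which the first mark goes to a uniform nearby adjacency with a uniform sign and the others stay fixed. Call this component a *refresh*.

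Reversing the sign of the first mark commutes with later events unless its adjacency is cut, which has probability $O(r/N)$. After a refresh, the product therefore has conditional mean $o(1)$. The second moment is at most

$$O(A^{2k}\eta)+(1-c(\eta))^{\lfloor r/4\rfloor}+o(1).$$

Let $N\to\infty$, $r\to\infty$, $\eta\to0$ and $A\to\infty$, in that order. □

## A.3 Circular ancestors and hurdles

We use the theorem of Hannenhalli and Pevzner [HP99], in its circular form [MWD00]. Draw a circular genome $G$ on a circle, and draw the adjacencies of another circular genome $G'$ as chords. Group the cycles of $G\cup G'$ into *components* by joining cycles whose chords cross. A component is *nontrivial* if it contains at least two adjacencies of $G$. The theorem states that $d_{\rm inv}-d_{\rm dcj}$ equals the number of hurdles, or that number plus one. Hurdles are certain nontrivial components, so

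$$d_{\rm inv}(G,G')\le d_{\rm dcj}(G,G')+\#\{\text{nontrivial components}\}+1. \tag{A.2}$$

*Proof of Lemma 4.* Rename the extremities at random. Choose an optimal history $Z$ with arbitrary ancestors, using the renamed data but not $\Gamma$. Fix a small $\eta>0$. By part 1 of Lemma 3, we may ignore any event of probability $N^{-\Omega(N)}$ under $Q$. Under $Q$, the matching $\Gamma$ is uniform and independent of $Z$.

If $Z_v\cup\Gamma$ has at least $\eta N$ cycles, then $\Gamma$ is within $(1-\eta)N$ swaps of $Z_v$. By (2.1), this has probability at most $N^{-\eta N}e^{O(N)}$. Otherwise, at most $\eta N$ swaps make $Z_v$ circular. This proves the statement about breakpoints.

Now fix genomes $G$ and $G'$, and condition on $G$ being circular. Its adjacencies are then in uniformly random order around the circle. Suppose there are at least $b=\lceil3\eta N\rceil$ nontrivial components. From $b$ of them, choose two adjacencies of $G$ joined by a chord.

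Their positions form a noncrossing partial matching, and there are at most $3^N$ such matchings. For each one, an ordering of the adjacencies is determined by the contents of $N-b$ positions and by $b$ binary choices. The probability is therefore at most

$$3^N2^b/b!\le N^{-3\eta N}e^{O(N)}.$$

For each edge $(u,v)$, at most $N^{2\eta N}e^{O(N)}$ pairs $(G,G')$ lie within $\eta N$ swaps of $Z_u$ and $Z_v$ respectively. A union bound and (A.2) show that the circularized history has inversion length at most $\mathrm{sc}_{\rm dcj}(T')+O(\eta N)$. Let $\eta\to0$. □

## A.4 Private adjacencies

*Proof of Lemma 9.* An extremity is *touched* on an edge if an event there cuts the adjacency containing it. This notion does not depend on the direction of time. Let $P_{ab}$ consist of the adjacencies of $G_a$ whose extremities are touched on no edge of the path from $a$ to $b$, and on every edge leaving that path. To study this set, root the process at $a$.

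Number the adjacencies, and let new adjacencies inherit the numbers of those they replace. Successive events then cut independent uniform sets of numbers. Consider any set of extremities fixed before edge $e$. By bounded differences, the number touched on $e$ is $1-e^{-2\lambda_e-3\mu_e}$ times the size of the set, up to $\eta'N$, with probability $1-e^{-\Omega(N)}$. Here $\eta'>0$ is arbitrary.

For two disjoint paths, being covered by both $P_{ab}$ and $P_{cd}$ prescribes a consistent pattern of touches on $O(K)$ edges. Applying the estimate to these edges in turn proves part 2.

For part 1, choose $R$ with $e^{-2fR}<\eta/4$. An event creates a member of $G_a$ with conditional probability $O(1/N)$, since it must cut the adjacencies at both of its ends. On any $R$ given edges, at most $\eta N/2$ members of $G_a$ are therefore created, with probability $1-e^{-\Omega(N)}$.

If $a'$ is within $R$ edges of the path, every member of $P_{ab}\cap G_{a'}$ was cut and then created again on those edges. Otherwise, every such member was either created on the last $R$ edges before $a'$ or survived all of them uncut. With probability $1-e^{-\Omega(N)}$, at most $\eta N/2$ adjacencies survive. A union bound over the leaves completes the proof. □
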